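# A short convergence proof for Oustry's second-order bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the two convergence theorems for Oustry's second-order bundle method, which minimizes the largest eigenvalue of an affine symmetric matrix function. The two inner loops of the method are taken with their usual safeguards. If the objective is bounded from below and the projections are computed inexactly, the method stops after finitely many iterations at a point satisfying an approximate minimality condition. If it is started, with a small eigenvalue tolerance, near a solution satisfying *transversality*, *strict complementarity* and a *second-order condition*, then every accepted full Newton step reduces the error quadratically. The first result follows from one estimate of a Rayleigh quotient, the second from one block elimination. No manifold, smooth eigenvector basis or implicit function theorem is used. The quadratic estimate, originally stated for exact projections, is obtained for inexact ones as well.

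**Key words.** eigenvalue optimization – bundle methods – Newton's method – quadratic convergence – Schur complement

## 1. Introduction

### 1.1. Overview

Minimizing the largest eigenvalue of a symmetric matrix tends to make several eigenvalues coalesce, so that the objective is often nondifferentiable at the solution. The model problem is

$$(P)\qquad \inf_{x\in\mathbb R^m} f(x),\qquad f(x):=\lambda_1(A(x)),\qquad A(x):=A_0+\mathcal Ax,$$

where $A_0$ is a symmetric $n\times n$ matrix and $\mathcal A$ maps $\mathbb R^m$ linearly into such matrices.

Two families of methods matter here. Cullum, Donath and Wolfe [2], and later Polak and Wardi [18], obtain descent directions from the eigenvectors of all nearly maximal eigenvalues. Fletcher [5] and Overton [16] guess the optimal multiplicity and take Newton steps. Oustry [15] merged the two families into one algorithm. His main result has a global part, finite termination at an approximately minimal point [15, Theorem 14], and a local part, a quadratic error estimate for accepted full steps [15, Theorem 15].

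Both parts have long proofs. The global one compares an enlarged subdifferential with the approximate subdifferential, by decomposing each approximate subgradient with five auxiliary matrices [15, Sect. 2.3]. The local one is a reduction to [14, Theorem 6.13], which is set in the $\mathcal U$-Lagrangian theory of [10].

Analyses of related Newton methods also go through the manifold of matrices with fixed multiplicity. Overton and Womersley [17] parameterize it by matrix exponentials, and Shapiro and Fan [20] construct smooth local equations for it. Bareilles, Iutzeler and Malick [1] combine these equations with the convergence theorem for sequential quadratic programming. Nonconvex extensions of the bundle approach are due to Noll and Apkarian [12, 13].

We prove both parts directly, in an arbitrary eigenbasis of the current matrix.

- For the global part, we bound $f$ along a search direction by an explicit parabola (Lemma 1).
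- For the local part, we write the Newton step as a square linear system and check that the solution of $(P)$ satisfies it up to second-order terms (Lemma 3). One bound on the inverse of this system then controls both the multiplier and the step.

These tools have precedents. Eigenvalue bounds of the form "squared perturbation over gap" are familiar [11]. The closest to Lemma 1 are [4, Theorem 7], also proved by splitting a unit vector but restricted to small perturbations, and the approximation lemma of Ding and Grimmer [3] for spectral bundle methods. Schur complements express the multiplicity constraint in [5]. Substituting the solution into the Newton equations is how Friedland, Nocedal and Overton [7] handle multiple eigenvalues in inverse problems. The termination arguments for the inner loops are classical [8], [9, Sect. IX.3], and are included for completeness. Our contribution is the resulting short proof for the algorithm of [15].

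The printed algorithm needs two small repairs to be well defined. Its projection loop must also stop when the current vector has norm at most the final tolerance (Remark 2), and its line-search must extrapolate while its bracket is unbounded (Sect. 3.2). As in [15], acceptance of the full Newton step is a hypothesis of the quadratic estimate.

Section 2 establishes the parabolic bound, and Sect. 3 applies it to the first-order components of the method. Section 4 analyzes the Newton step. The algorithm and its two convergence theorems are in Sect. 5.

### 1.2. Basic notation and terminology

- $\mathcal S_n$ is the space of symmetric $n\times n$ matrices, with $\langle X,Y\rangle:=\operatorname{tr}XY$. Norms of vectors and matrices are Euclidean and Frobenius norms.
- $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X\in\mathcal S_n$, and $\lambda_{n+1}(X):=-\infty$.
- $\mathcal C_r:=\{Y\in\mathcal S_r: Y\succeq0,\ \operatorname{tr}Y=1\}$. Its relative interior $\operatorname{ri}\mathcal C_r$ consists of its positive definite elements.
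- $\mathcal A^*$ is the adjoint of $\mathcal A$, and $\kappa:=\max_{\|d\|=1}\|\mathcal Ad\|$.
- $B(x,\rho)$ is the open ball with center $x$ and radius $\rho$.

An *$r$-splitting* of $X\in\mathcal S_n$ is a decomposition

$$X=Q\Lambda Q^T+R\Sigma R^T,\tag{1}$$

where $[Q\ R]$ is orthogonal, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\Sigma=\operatorname{diag}(\lambda_{r+1},\dots,\lambda_n)$. We require that the *gap* $\Delta:=\lambda_r-\lambda_{r+1}$ be positive. If $r=n$, all terms containing $R$ or $\Sigma$ are absent.

With an $r$-splitting of $A(x)$ we associate, for $Y\in\mathcal S_r$ and $d\in\mathbb R^m$,

$$\mathcal KY:=\mathcal A^*(QYQ^T),\qquad \mathcal K^*d=Q^T(\mathcal Ad)Q,\qquad \sigma(d):=\max_{s\in\mathcal K\mathcal C_r}s^Td=\lambda_1(\mathcal K^*d).\tag{2}$$

In [15], the set $\mathcal K\mathcal C_r$ is written $\delta_\varepsilon f(x)$, and $\sigma(d)$ is written $\tilde f'_\varepsilon(x;d)$.

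Besides elementary convexity, we use two textbook facts. One is Weyl's inequality $|\lambda_i(X+D)-\lambda_i(X)|\le\|D\|$. The other is that $\operatorname{ri}(\mathcal KS)=\mathcal K(\operatorname{ri}S)$ for a linear map $\mathcal K$ and a convex set $S$ [19, Theorem 6.6].

## 2. First-order analysis

Turning a unit vector away from the range of $Q$ can gain a linear amount in the perturbation, but it loses a quadratic amount in the unperturbed matrix.

**Lemma 1.** *Consider an $r$-splitting of $X$ with $r<n$. For every $D\in\mathcal S_n$,*

$$\lambda_1(X+D)\le\lambda_1(X)+\lambda_1(Q^TDQ)+\frac{\|D\|^2}{2\Delta}.\tag{3}$$

*Proof.* Write a unit vector as $z=ce+sw$, with unit vectors $e\in\operatorname{range}Q$ and $w\in\operatorname{range}R$, and with $c,s\ge0$, $c^2+s^2=1$. Then $z^TXz\le\lambda_1(X)-\Delta s^2$ and $\|zz^T-ee^T\|^2=2-2c^2=2s^2$. By the Cauchy–Schwarz inequality,

$$z^T(X+D)z\le\lambda_1(X)+e^TDe+\sqrt2\,s\|D\|-\Delta s^2 .$$

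Here $e^TDe\le\lambda_1(Q^TDQ)$, and the last two terms add up to at most $\|D\|^2/(2\Delta)$. □

Suppose that $r$ is the exact multiplicity of $\lambda_1(A(x))$. Restricting the Rayleigh quotient to the range of $Q$ gives $f(x+td)\ge f(x)+t\sigma(d)$ for $t\ge0$, with equality if $r=n$. Together with (3), this recovers the classical formulas

$$f'(x;d)=\sigma(d),\qquad \partial f(x)=\mathcal K\mathcal C_r\qquad(r\text{ the exact multiplicity}).\tag{4}$$

For a general splitting we obtain a guaranteed decrease.

**Corollary 1.** *Let $f$ be bounded from below. Consider an $r$-splitting of $A(x)$ and a direction $d$ with $\sigma(d)<0$. Then $r<n$, and there is $\bar t>0$ such that*

$$f(x+\bar td)\le f(x)-8\eta,\qquad\text{where}\quad \eta:=\Big[\frac{\sigma(d)}{4\kappa\|d\|}\Big]^2\Delta>0.\tag{5}$$

*Proof.* If $r=n$, then $f(x+td)\le f(x)+t\sigma(d)\to-\infty$ as $t\to\infty$, which is excluded. So (3) applies and gives, for $t\ge0$,

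$$f(x+td)\le f(x)+t\sigma(d)+\frac{t^2\kappa^2\|d\|^2}{2\Delta}.$$

Take $\bar t=-\sigma(d)\Delta/(\kappa\|d\|)^2$. □

*Remark 1.* Lemma 1 also yields the vertical development of [15, Theorem 4], although we do not need it. If $Z$ is an $\eta$-subgradient of $\lambda_1$ at $X$, then $t\langle Z,D\rangle-\eta\le\lambda_1(X+tD)-\lambda_1(X)$. Applying (3), dividing by $t>0$ and optimizing in $t$ gives

$$\langle Z,D\rangle\le\lambda_1(Q^TDQ)+(2\eta/\Delta)^{1/2}\|D\|.$$

This is the bound of [15] without its additional term $(2\eta/\Delta)\|D\|$. □

## 3. First-order algorithm

We now recall three components of the method and prove what is needed about each. Throughout, $\delta>0$, $\bar\varepsilon>0$ and $0<\omega'<\omega\le1$ are given tolerances.

### 3.1. Projection problem

Given a splitting of $A(x)$, put $S:=\mathcal K\mathcal C_r$. The method looks for $g=\mathcal KY$, $Y\in\mathcal C_r$, with $\sigma(-g)\le-\omega\|g\|^2$. Equivalently,

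$$g^Ts\ge\omega\|g\|^2\quad\text{for all }s\in S.\tag{6}$$

The projection $p$ of $0$ onto $S$ satisfies (6) for every $\omega\le1$.

SUPPORT-BLACK BOX METHOD. Take $s_1\in S$. For $l=1,2,\dots$, let $g_l$ be the projection of $0$ onto the convex hull of $s_1,\dots,s_l$. If $g_l$ satisfies (6) or $\|g_l\|\le\delta$, return $g:=g_l$. Otherwise let $s_{l+1}$ minimize $g_l^Ts$ over $s\in S$.

Each $s_i$ comes with a preimage in $\mathcal C_r$, so the loop also returns $Y\in\mathcal C_r$ with $g=\mathcal KY$.

**Proposition 1.** *The loop is finite if (i) $\omega<1$, or if (ii) $p\in\operatorname{ri}S$.*

*Proof.* Suppose it is infinite. We bound $\|s_i-s_{l+1}\|$ from below by a positive constant for all $i\le l$, which contradicts the compactness of $S$. By the definition of $g_l$, we have $g_l^T(s_i-g_l)\ge0$.

(i) Since (6) fails, $g_l^T(s_i-s_{l+1})\ge(1-\omega)\|g_l\|^2$. Hence $\|s_i-s_{l+1}\|\ge(1-\omega)\delta$.

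(ii) Within its affine hull, $S$ contains a closed ball with center $p$ and radius $a>0$. Thus $p$ is orthogonal to all differences of points of $S$. Put $u:=g_l-p$, which is nonzero because $p$ satisfies (6). The linear forms defined by $u$ and $g_l$ differ by a constant on $S$. Therefore

$$u^Ts_i\ge u^Tg_l\ge u^Tp,\qquad u^Ts_{l+1}\le u^T\big(p-au/\|u\|\big)=u^Tp-a\|u\|.$$

Hence $\|s_i-s_{l+1}\|\ge a$. □

*Remark 2.* The exit $\|g_l\|\le\delta$ is missing from the loop printed in [15], and (i) is false without it. Take $A(x)=\begin{bmatrix}2x_1&x_2\\x_2&0\end{bmatrix}$ at $x=0$. Then $S$ is the disc bounded by the curve $s(\theta)=(1-\cos\theta,\sin\theta)$, and (6) forces $g=0$, an extreme point of $S$. Starting from $s(\pi/2)$, the loop generates the angles $(\pi/2)(-1/2)^{l-1}$ and never reaches $0$.

Nothing is lost by adding the exit. The proof of (ii) does not use it, and all the arguments below apply to the printed loop whenever that loop ends. □

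### 3.2. Line-search

Under the assumptions of Corollary 1, put $q(t):=f(x+td)$ and take $\eta$ from (5).

LINE-SEARCH. Start with $t_L=0$, $t_R=+\infty$ and $t=1$. If $q(t)\le q(0)-\eta$, return $t$. Otherwise set $t_R:=t$ if $q'_+(t)>0$, and $t_L:=t$ if not. Repeat with $t:=(t_L+t_R)/2$ if $t_R<+\infty$, and with $t:=2t_L$ otherwise.

The doubling covers the case in which the midpoint prescribed in [15] is infinite.

**Proposition 2.** *Under the assumptions of Corollary 1, the line-search is finite.*

*Proof.* By (5) and the convexity of $q$, the acceptable steps form an interval $J$ with nonempty interior. Convexity also gives $q'_+<0$ to the left of $J$ and $q'_+>0$ to its right. So $J\subset[t_L,t_R]$ at all times, which rules out both endless doubling and endless bisection. □

### 3.3. The choice of the multiplicity

The method cuts the spectrum at its first gap of size at least $\bar\varepsilon/n$:

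$$r(x):=\min\{r:\ \lambda_r(A(x))-\lambda_{r+1}(A(x))\ge\bar\varepsilon/n\}.\tag{7}$$

This is the multiplicity selected by the $\varepsilon$-strategy [15, (40)].

**Proposition 3.** *Consider an $r(x)$-splitting of $A(x)$.*

*(i) If $g=\mathcal KY$ with $Y\in\mathcal C_{r(x)}$ and $\|g\|\le\delta$, then*

$$f(y)\ge f(x)-\bar\varepsilon-\delta\|y-x\|\quad\text{for all }y\in\mathbb R^m.\tag{8}$$

*(ii) If $f$ is bounded from below and*

$$\sigma(d)\le-\omega'\|d\|^2,\qquad\|d\|>\delta,\tag{9}$$

*then the line-search is finite and decreases $f$ by at least $(\omega'\delta)^2\bar\varepsilon/(16n\kappa^2)$.*

*Proof.* (i) By (7), $\Lambda\succeq(f(x)-\bar\varepsilon)I$. Since $QYQ^T\in\mathcal C_n$,

$$f(y)\ge\langle QYQ^T,A(y)\rangle=\langle Y,\Lambda\rangle+g^T(y-x)\ge f(x)-\bar\varepsilon-\delta\|y-x\|.$$

(ii) Apply Proposition 2, and use $|\sigma(d)|/\|d\|\ge\omega'\delta$ and $\Delta\ge\bar\varepsilon/n$ in the definition of $\eta$. □

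## 4. Second-order analysis

### 4.1. The tangent step as a linear system

Given an $r$-splitting of $A(x)$, put

$$\hat\lambda:=\tfrac1r\operatorname{tr}\Lambda,\qquad N:=R(\hat\lambda I-\Sigma)^{-1}R^T\succeq0 .$$

For $Y\in\mathcal S_r$, define a symmetric operator on $\mathbb R^m$ by

$$H(Y)d:=\mathcal A^*\big(QYQ^T(\mathcal Ad)N+N(\mathcal Ad)QYQ^T\big).\tag{10}$$

It depends linearly on $Y$ and is positive semidefinite when $Y\succeq0$. For $Y\in\mathcal C_r$ and $g=\mathcal KY$, the *tangent step* solves

$$\min_d\ g^Td+\tfrac12d^TH(Y)d\quad\text{subject to}\quad\Lambda+\mathcal K^*d\in\mathbb RI_r.\tag{11}$$

This is the program [15, (51)–(52)]. Indeed, the Hessian in [15, (51)] is taken at $A_\varepsilon(x):=\hat\lambda QQ^T+R\Sigma R^T$, and $N$ is the pseudoinverse of $\hat\lambda I-A_\varepsilon(x)$. The variable there is $A(x)-A_\varepsilon(x)+\mathcal Ad$. Since $(A(x)-A_\varepsilon(x))N=0$, the two objectives differ by a constant.

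Program (11) is convex with affine constraints. So a feasible $d$ is optimal if and only if $g+H(Y)d+\mathcal KV=0$ for some $V\in\mathcal S_r$ of trace zero. Put $Z:=Y+V$, and define a linear map of $\mathbb R^m\times\mathcal S_r\times\mathbb R$ into itself by

$$M_Y(d,Z,\tau):=\big(H(Y)d+\mathcal KZ,\ \ \mathcal K^*d-\tau I_r,\ \ \operatorname{tr}Z\big).$$

Then $d$ solves (11) if and only if, for some $Z$ and $\tau$,

$$M_Y(d,Z,\tau)=(0,-\Lambda,1).\tag{12}$$

### 4.2. Regularity conditions

For the rest of Sect. 4, $x^*$ is a solution of $(P)$, $\lambda^*:=f(x^*)$, and $r$ is the multiplicity of $\lambda^*$ as an eigenvalue of $A(x^*)$. Bars mark the objects attached to an $r$-splitting of $A(x^*)$. By (4), there is $\bar Y\in\mathcal C_r$ with $\bar{\mathcal K}\bar Y=0$. The matrix $\bar G:=\bar Q\bar Y\bar Q^T$ satisfies

$$A(x^*)\bar G=\lambda^*\bar G,\qquad\mathcal A^*\bar G=0,\qquad\operatorname{tr}\bar G=1.\tag{13}$$

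We work with three conditions. For given $\bar G$, none of them depends on the choice of the splitting.

- $(T)$: if $\bar{\mathcal K}Z=0$ and $\operatorname{tr}Z=0$, then $Z=0$.
- $(SC)$: $\bar Y\succ0$.
- $(SO)$: $d^T\bar H(\bar Y)d>0$ for every $d\ne0$ with $\bar{\mathcal K}^*d\in\mathbb RI_r$.

Under $(T)$, the matrix $\bar Y$ is unique. We first check that the hypothesis of [15] implies these conditions.

**Definition 1** ([15, Definition 6])**.** *Let $\mathcal U$ be the subspace of those $U\in\mathcal S_n$ with $\lambda_1'(A(x^*);U)=-\lambda_1'(A(x^*);-U)$, and let $\mathcal U^f:=\mathcal A^{-1}\mathcal U$. The Strict Second-Order Condition $(SSOC)$ holds at $x^*$ if*

*(a) $\mathcal U+\operatorname{range}\mathcal A=\mathcal S_n$,*

*(b) $0\in\operatorname{ri}\partial f(x^*)$,*

*(c) the function $L(u):=\min_{v\perp\mathcal U^f}f(x^*+u+v)$, $u\in\mathcal U^f$, has a positive definite Hessian at $0$.*

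**Proposition 4.** *$(SSOC)$ implies $(T)$, $(SC)$ and $(SO)$.*

*Proof.* Formula (4), applied to $\lambda_1$ itself, gives $\mathcal U=\{U:\bar Q^TU\bar Q\in\mathbb RI_r\}$. If $\operatorname{tr}Z=0$ and $\bar{\mathcal K}Z=0$, then $\bar QZ\bar Q^T$ is orthogonal to both summands in (a). This proves $(T)$. Condition (b) reads $0\in\bar{\mathcal K}(\operatorname{ri}\mathcal C_r)$, which gives $(SC)$.

Suppose that $d\ne0$ violates $(SO)$, with $\bar{\mathcal K}^*d=\tau I_r$, and put $D:=\mathcal Ad$. Then $\tau=\langle\bar{\mathcal K}^*d,\bar Y\rangle=0$. Moreover,

$$0=d^T\bar H(\bar Y)d=2\langle\bar Y,\bar Q^TD\bar ND\bar Q\rangle,$$

so $(SC)$ forces $\bar R^TD\bar Q=0$. Hence $D\bar Q=0$, and $f(x^*+td)=\lambda^*$ for small $|t|$. Since $d\in\mathcal U^f$, we get $L(td)=\lambda^*$ for these $t$, contradicting (c). □

The next lemma will keep the iterates near $x^*$.

**Lemma 2.** *Assume $(SC)$ and $(SO)$. For every $\rho>0$ there is $\alpha>\lambda^*$ such that $\{x:f(x)<\alpha\}\subset B(x^*,\rho)$.*

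*Proof.* Suppose $f(x^*+d)=\lambda^*$. Then $W:=\lambda^*I-A(x^*)-\mathcal Ad\succeq0$, and $\langle W,\bar G\rangle=0$ by (13). Since $\bar Y\succ0$, this gives $W\bar Q=0$, that is, $(\mathcal Ad)\bar Q=0$. Hence $\bar{\mathcal K}^*d=0$ and $\bar H(\bar Y)d=0$, so $d=0$ by $(SO)$.

Thus $x^*$ is the only minimizer, and $\alpha:=\min_{\|x-x^*\|=\rho}f(x)$ exceeds $\lambda^*$. By convexity, $f\ge\alpha$ outside the ball. □

### 4.3. The quadratic estimate

Let $x$ be close to $x^*$, take any $r$-splitting of $A(x)$, and put

$$h:=x^*-x,\qquad\tilde Y:=Q^T\bar GQ.$$

All $O(\cdot)$ estimates below hold for small $\|h\|$, uniformly in the splitting. We first show that the solution nearly satisfies the Newton system.

**Lemma 3.** *We have $Q\tilde YQ^T=\bar G+O(\|h\|)$ and*

$$M_{\tilde Y}(h,\tilde Y,\lambda^*)=(0,-\Lambda,1)+O(\|h\|^2).\tag{14}$$

*Proof.* Put $D:=\mathcal Ah$, so that $A(x^*)=A(x)+D$. By Weyl's inequality, both $\hat\lambda I-\Sigma$ and $F:=\lambda^*I-\Sigma-R^TDR$ are within $O(\|h\|)$ of the fixed positive definite matrix $\lambda^*I-\bar\Sigma$. Hence $N$ is bounded, $F$ is invertible, and $RF^{-1}R^T=N+O(\|h\|)$.

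Let $(A(x)+D)z=\lambda^*z$. Multiplying by $R^T$ gives $FR^Tz=R^TDQQ^Tz$. Therefore

$$z=EQ^Tz,\qquad\text{where}\quad E:=Q+RF^{-1}R^TDQ=Q+NDQ+O(\|h\|^2).\tag{15}$$

These vectors $z$ form a space of dimension $r$, and $E$ has $r$ columns. So this space is the whole range of $E$, that is, $(A(x)+D)E=\lambda^*E$. Multiplying by $Q^T$ and using $Q^TE=I_r$, we obtain

$$\lambda^*I_r=\Lambda+Q^TDE=\Lambda+\mathcal K^*h+O(\|h\|^2).$$

This is the second component of (14).

By (13), identity (15) applies to the columns of $\bar G$, so $\bar G=EQ^T\bar G$. Since $\bar G$ is symmetric,

$$\bar G=E\tilde YE^T=Q\tilde YQ^T+Q\tilde YQ^TDN+NDQ\tilde YQ^T+O(\|h\|^2).$$

This proves the first assertion. Applying $\mathcal A^*$ gives $0=\mathcal K\tilde Y+H(\tilde Y)h+O(\|h\|^2)$. Taking the trace and using $NQ=0$ gives $1=\operatorname{tr}\tilde Y+O(\|h\|^2)$. These are the other two components of (14). □

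Next, the system is uniformly nonsingular.

**Lemma 4.** *Assume $(T)$ and $(SO)$. For $x$ near $x^*$, the map $M_{\tilde Y}$ is invertible and $M_{\tilde Y}^{-1}=O(1)$.*

*Proof.* Otherwise there are points $x_k\to x^*$, splittings of $A(x_k)$, and unit triples whose images under the corresponding maps tend to $0$. Pass to a subsequence along which the triples and the orthogonal matrices $[Q_k\ R_k]$ converge. The limit splitting is an $r$-splitting of $A(x^*)$, which we may take as the barred one; then $\tilde Y_k\to\bar Y$. We obtain a unit triple $(d,Z,\tau)$ with

$$\bar H(\bar Y)d+\bar{\mathcal K}Z=0,\qquad\bar{\mathcal K}^*d=\tau I_r,\qquad\operatorname{tr}Z=0.$$

Hence $d^T\bar H(\bar Y)d=-\langle\bar{\mathcal K}^*d,Z\rangle=0$. By $(SO)$, $d=0$. Then $\tau=0$, and $Z=0$ by $(T)$, a contradiction. □

**Theorem 1.** *Assume $(T)$ and $(SO)$ at a solution $x^*$, and let $\omega\in\,]0,1]$. There are $\rho,C>0$ with the following property. Take $x\in B(x^*,\rho)$, any $r$-splitting of $A(x)$, and any $Y\in\mathcal C_r$ such that $g=\mathcal KY$ satisfies (6). Then (11) has a unique solution $d$, and*

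$$\|QYQ^T-\bar G\|\le C\|x-x^*\|,\qquad\|x+d-x^*\|\le C\|x-x^*\|^2.\tag{16}$$

*Proof.* By (14), $\mathcal K\tilde Y=O(\|h\|)$ and $\operatorname{tr}\tilde Y=1+O(\|h\|^2)$. Since $\tilde Y\succeq0$, we may take $s=\mathcal K\tilde Y/\operatorname{tr}\tilde Y$ in (6). This yields $\|g\|\le\|s\|/\omega=O(\|h\|)$. Consequently

$$M_{\tilde Y}(0,Y-\tilde Y,0)=(g-\mathcal K\tilde Y,\ 0,\ 1-\operatorname{tr}\tilde Y)=O(\|h\|),$$

and Lemma 4 gives $Y-\tilde Y=O(\|h\|)$. With Lemma 3, this proves the first inequality.

The maps $M_Y$ and $M_{\tilde Y}$ differ only by the operator $H(Y-\tilde Y)=O(\|h\|)$, which acts on the first argument. So $M_Y$ also has a bounded inverse, and (12), hence (11), has a unique solution. For the same reason, (14) remains true with $M_Y$ in place of $M_{\tilde Y}$. Subtracting it from (12), we get

$$M_Y(d-h,\ Z-\tilde Y,\ \tau-\lambda^*)=O(\|h\|^2).$$

Therefore $x+d-x^*=d-h=O(\|h\|^2)$. □

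*Remark 3.* Theorem 1 does not use $(SC)$. We claim no priority for the observation that fast local convergence can survive without strict complementarity; see [15, Sect. 7] and also [6, 13]. □

## 5. Global second-order algorithm

In our notation, Algorithm 2 of [15] reads as follows.

**Algorithm 1.**

Step 0. Fix $\delta>0$, $\bar\varepsilon>0$ and $0<\omega'<\omega\le1$, and start from $x:=x_0$.

Step 1. Take an $r(x)$-splitting of $A(x)$. Obtain $g=\mathcal KY$ from the support-black box method.

Step 2. Stop if $\|g\|\le\delta$.

Step 3. Form $\hat\lambda$, $N$ and $H(Y)$.

Step 4. If (11) is feasible and $H(Y)$ is positive definite, compute the solution $d$ of (11), and *accept* it if it satisfies (9). In all other cases take $d:=-g$.

Step 5. Obtain $t$ from the line-search.

Step 6. Move to $x^+:=x+td$ and go back to Step 1.

The first convergence theorem is [15, Theorem 14], with an explicit count.

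**Theorem 2.** *Let $f$ be bounded from below and $\omega<1$. Then all inner loops of Algorithm 1 are finite, and the algorithm stops after at most*

$$\frac{16\,n\,\kappa^2\,\big(f(x_0)-\inf f\big)}{(\omega'\delta)^2\,\bar\varepsilon}$$

*moves, at a point $x$ satisfying (8). The same holds for $\omega=1$, provided that each execution of Step 1 is finite.*

*Proof.* For $\omega<1$, Step 1 is finite by Proposition 1(i). If the algorithm does not stop at Step 2, then $\|g\|>\delta$ and (6) holds, so $-g$ satisfies (9). Thus the direction leaving Step 4 always satisfies (9). Proposition 3(ii) shows that Step 5 is finite and bounds the number of moves. Proposition 3(i) applies at the last point. □

The same proof covers the first-order method, which always takes $d=-g$ [15, Theorem 7].

The second convergence theorem contains [15, Theorem 15], which is the case of $\omega=1$ and small $\bar\varepsilon$ and $\delta$.

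**Theorem 3.** *Let $x^*$ be a solution of $(P)$ satisfying $(SSOC)$, and let $r$ be the multiplicity of $\lambda_1(A(x^*))$. Let $\omega\in\,]0,1]$ and*

$$0<\bar\varepsilon<n\big(\lambda_r(A(x^*))-\lambda_{r+1}(A(x^*))\big).$$

*There are a neighborhood $\Omega$ of $x^*$ and a constant $C>0$, the latter independent of $\bar\varepsilon$, such that the following holds for all $x_0\in\Omega$, $\delta>0$ and $\omega'\in\,]0,\omega[$.*

*(i) The iterates of Algorithm 1 stay in $\Omega$, and the conclusions of Theorem 2 hold, also when $\omega=1$.*

*(ii) At every iteration in which Step 4 accepts the solution of (11) and Step 5 returns $t=1$,*

$$\|x^+-x^*\|\le C\|x-x^*\|^2.$$

*Proof.* By Proposition 4, conditions $(T)$, $(SC)$ and $(SO)$ hold; in particular $\lambda_r(\bar G)>0$. Take $\rho$ and $C$ from Theorem 1. At $x^*$, the first $r-1$ eigenvalue gaps vanish and the $r$th exceeds $\bar\varepsilon/n$. So we can decrease $\rho$ until $r(x)=r$ on $B(x^*,\rho)$ and $C\rho<\lambda_r(\bar G)$. Take $\alpha$ from Lemma 2 and put

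$$\Omega:=\{x:f(x)<\alpha\}\subset B(x^*,\rho).$$

(i) Let $x\in\Omega$, and write the projection of $0$ onto $\mathcal K\mathcal C_r$ as $p=\mathcal KY$ with $Y\in\mathcal C_r$. Since $p$ satisfies (6), the first inequality in (16) and Weyl's inequality give

$$\lambda_r(QYQ^T)\ge\lambda_r(\bar G)-C\rho>0.$$

Thus $Y\succ0$, and $p\in\operatorname{ri}(\mathcal K\mathcal C_r)$. By Proposition 1(ii), Step 1 is finite at $x$. Every move decreases $f$, so the next iterate is again in $\Omega$. Theorem 2 now applies.

(ii) The algorithm has passed Step 2, so $g$ satisfies (6). As $x^+=x+d$, the claim is the second inequality in (16). □

## 6. Conclusion

The convergence theory of the second-order bundle method rests on two matrix computations. Inequality (3) gives the uniform decrease behind finite termination. Identity (15) shows that a solution of $(P)$ satisfies the Newton equations to second order, and this gives the quadratic estimate under $(SSOC)$. The estimate needs only the inexact test (6), so a single value $\omega<1$ serves for both theorems. We have not addressed when the full Newton step is accepted; this remains an assumption, as in [15].
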